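\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\tu}{\tilde u}

\begin{document}

\title{Local error control, expected Bayes Factors\\
and posterior accuracy in stiff\\
reaction--diffusion inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for a numerical posterior usually start from a bound on the global error of the solver. Solvers control local errors, and a reaction of rate $\Lambda$ may amplify these by a factor exponential in $\Lambda T$ over a time $T$. We prove that this exponential disappears under the prior for two classes of autonomous scalar reaction--diffusion equations with bounded states. The prior of the initial state must have a bounded density along one uniformly positive direction. Suppose that $n$ point values or averages are observed with independent Gaussian noise of level $\sigma$, and that the local errors of an arbitrary solver, in the maximum norm, add up to at most $\eta\le 1/B$. Then the expected deviation of the Bayes Factor from 1 and the expected total variation error of the posterior are $O(Bn\eta/\sigma)$, with $B$ as follows. 1) For symmetric conservative diffusion and a heterogeneous $C^2$ reaction, $B$ is polynomial in $\Lambda T$ and in a heat kernel constant. For a network of $q$ ODEs it is $O(q^2(2+\Lambda T)^4)$, however stiff the coupling. 2) For homogeneous periodic problems, with a reaction having simple zeros and a bound on the rescaled initial gradient, $B$ is independent of stiffness, time and dimension, and the factor $n/\sigma$ is optimal. As an application, the explicit finite difference scheme for the periodic Allen--Cahn equation, with such a prior on data that are smooth at the interface width $\epsilon$, has mean error $O(h^2\epsilon^{-2}(1+t\epsilon^{-2}))$ at all times, whatever topological changes occur.
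\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian Uncertainty Quantification (UQ) is now a standard approach to inverse problems for differential equations; see \citet{Stuart2010} for a review. A Forward Map (FM) sends a parameter $\theta$ to the predicted observations $F_\theta$. Together with a noise model of level $\sigma$ and a prior for $\Phi=(\theta,\sigma)$, it determines the posterior distribution given data $\by$. In computations a numerical FM $F^\alpha_\theta$, with discretization $\alpha$, takes the place of $F_\theta$. There are thus two posteriors,
$$
P_{\Phi|\bY}(d\phi|\by)=\frac{P_{\bY|\Phi}(\by|\phi)P_\Phi(d\phi)}{P_{\bY}(\by)},\qquad
P^\alpha_{\Phi|\bY}(d\phi|\by)=\frac{P^\alpha_{\bY|\Phi}(\by|\phi)P_\Phi(d\phi)}{P^\alpha_{\bY}(\by)},
$$
and one has to decide how accurately to run the solver so that they agree.

Convergence of the second posterior to the first is studied by \citet{Cotter2010}. \citet{Capistran2016} compare the two models through their Bayes Factor (BF), $P^\alpha_{\bY}(\by)/P_{\bY}(\by)$. \citet{Christen2016} average over the data and obtain a simple rule: for $n$ independent observations, keep the global error of the FM below $0.12\,\sigma/n$, for every $\theta$. The rule is extended to Banach spaces by \citet{Christen2017}. Other results bound the posterior error by a prior average of the error in the FM or in the likelihood \citep{Marzouk2009,Lie2018,Sprungk2020}. All of them need a global error estimate as input.

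That input is the difficult part. In their ODE example \citet{Christen2016} obtain it by adding up estimated local errors, which leaves out the propagation of these errors by the equation. They name stiff problems as a next step, and they remark that a bound in prior mean could replace the uniform one. For stiff problems propagation matters. The classical theory removes the dependence on fast \emph{decay} by means of a one-sided Lipschitz constant \citep{Hairer1996}. But if a reaction of rate $\Lambda$ has an unstable state, as in population growth or phase separation, that constant is of order $\Lambda$. Local errors are then multiplied by $e^{c\Lambda T}$, and for some initial states this growth does occur.

The best studied instance is the Allen--Cahn equation, where $\Lambda=\epsilon^{-2}$ and $\epsilon$ is the interface width. Estimates polynomial in $1/\epsilon$ were proved by \citet{Feng2003} and \citet{Kessler2004}. They use spectral estimates such as that of \citet{Chen1994}, which hold while the interface evolves smoothly. \citet{Bartels2011} go past topological changes, with polynomial constants when the time integral of a principal eigenvalue is $O(\log(1/\epsilon))$. This is a hypothesis on the evolution, to be checked in each computation. Comparison arguments give convergence past singularities to the limiting geometric motion, when the interface does not fatten \citep{Evans1992,Nochetto1997}. We know of no earlier polynomial estimate for the equation itself that is free of assumptions on how the solution evolves.

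The idea of this paper is that the prior can take the place of those assumptions. We show that every numerical trajectory lies, up to a small constant, between two exact solutions, whose initial states are the true one shifted up and down by $B$ times the sum of the local errors. The constant $B$ is polynomial in the stiffness for heterogeneous equations, and independent of it for nondegenerate homogeneous ones. The two exact solutions may be far apart. However, they depend monotonically on the shift and are bounded, so their distance is small on average. The same average controls both the expected BF and the posterior error.

Some ingredients are classical. Supersolutions made of a shifted solution and a small additive term go back to \citet{Fife1977}, who shift a travelling wave in space. That bad behaviour is exceptional along an ordered family of initial states underlies the generic convergence theorems of \citet{Hirsch1988}, and the generic absence of fattening in the level set flow of \citet{Evans1991}. Moving the solver error into the initial state is also the aim of shadowing \citep[see][]{Tupper2009}. The obstacle here is that the equation could first forget a shift of the initial state and later amplify a local error. The new steps are two quantitative estimates that rule this out, (\ref{eq:spectral}) and (\ref{eq:lower}) below.

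We treat only scalar autonomous equations, on a network or on a domain with no-flux or periodic boundary conditions, and the initial state must be uncertain. Section~\ref{sec:setting} gives the assumptions. Section~\ref{sec:main} contains the main result, its proof and some remarks. Sections~\ref{sec:ode} and~\ref{sec:pde} apply it to an ODE and to a PDE, and give lower bounds. We close with a discussion in section~\ref{sec:discussion}.

\section{Setting}\label{sec:setting}

The state $u(t)$, $0\le t\le T$, is a real function on a set $D$. We write $u(t)=S_tu_0$ for the exact solution and consider two cases.

\medskip\noindent\textbf{Case I (heterogeneous equations).} Let $\mu$ be a probability measure on $D$ and let
\begin{equation}\label{eq:I}
\partial_tu=\cL u+\Lambda f(x,u).
\end{equation}
The operator $\cL\le0$ is self-adjoint on $L^2(\mu)$. Its semigroup $Q_t=e^{t\cL}$ preserves positivity, $Q_t1=1$, and for some $N\ge1$
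$$
\|Q_{1/\Lambda}\|_{L^2\to L^\infty}\le N .
$$
The reaction $f$ is measurable in $x$ and $C^2$ in $u$, with
$$
|f|,\ |f_u|,\ |f_{uu}|\le1,\qquad f(x,2)\le0\le f(x,-2).
$$
Nothing is assumed about its zeros.

If $D$ has $q$ points, $\mu$ is uniform and $\cL$ is a symmetric weighted graph Laplacian, we may take $N=\sqrt q$ whatever the weights. Another example is $\cL=\operatorname{div}(\kappa(x)\nabla)$ with no-flux conditions on a bounded Lipschitz domain in $\R^m$, where the matrix $\kappa\ge\nu I$ is symmetric, bounded and measurable. Here Nash's inequality gives $N=C_D(1+\Lambda/\nu)^{m/4}$ \citep[chapter 2]{Davies1989}.

\medskip\noindent\textbf{Case II (homogeneous equations).} Let $D$ be a flat torus of any size and dimension and let
\begin{equation}\label{eq:II}
\partial_tu+\operatorname{div}\beta(u)=\nu\Delta u+\Lambda f(u),\qquad \nu>0 .
\end{equation}
The functions $f$ and $\beta$ are smooth, with $f'$ and $\beta''$ bounded. We assume that $f(2)<0<f(-2)$ and that the zeros of $f$ in $[-2,2]$ are simple. The initial state is $C^1$, with $|\nabla u_0|\le G$, where
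\begin{equation}\label{eq:M}
\nu G^2+\|\beta''\|_\infty G\le M\Lambda
\end{equation}
for a fixed $M$. This condition gets weaker as the reaction gets stiffer.

\medskip
In both cases $S_t$ preserves order, and $\|u_0\|_\infty\le2$ implies $\|S_tu_0\|_\infty\le2$. Only the values of $f$ and $\beta$ on $[-3,3]$ will matter. Polynomial reactions are therefore admitted after a cut-off and, in case I, a change of $\Lambda$ by a constant factor.

The FM has components $F^i_\theta=\ell_i(u(t_i))$, $i=1,\dots,n$, with $t_i\le T$. Each functional $\ell_i$ is order preserving and 1-Lipschitz for the maximum norm. Examples are local averages, and point values of continuous states. Given $(\theta,\sigma)$, the data $\by$ are Gaussian with mean $F_\theta$ and precision matrix $\sigma^{-2}\bA$, where $\bA=(A_{ij})$ is known. A priori $\sigma$ is independent of $\theta$, and we put $\sigma^*=1/\E(\sigma^{-1})$. A known noise level gives $\sigma^*=\sigma$. Our assumption on the prior of $\theta$ is the following.

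\medskip\noindent\textbf{Assumption (P).} We can write $\theta=(a,\omega)$, with $a$ real, so that the equation depends only on $\omega$. Given $\omega$, the variable $a$ has a density bounded by $\rho(\omega)$ on an interval $I_\omega$, and $\rho=\E\rho(\omega)<\infty$. The initial states satisfy
$$
\|u_0^{a,\omega}\|_\infty\le1,\qquad u_0^{a',\omega}\ge u_0^{a,\omega}+(a'-a)\qquad\text{for }a\le a'\text{ in }I_\omega .
$$

\medskip
For instance, $u_0$ may be a given profile plus a uniformly distributed baseline $a$. It may also be a Gaussian field conditioned on $\|u_0\|_\infty\le1$, if the Cameron--Martin space contains a function bounded below by 1. The parameter $\omega$ may be infinite dimensional. In case I both $\cL$ and $f$ may depend on it, with $\Lambda$ and $N$ fixed. In case II we let $\Lambda$, $\nu$ and $\beta$ depend on it, with $f$ and $M$ fixed. Note that $I_\omega$ has length at most 2, so $\rho(\omega)\ge1/2$.

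\subsection{Local Error Control}\label{sec:local}

Given $\theta$, a solver produces times $0=s_0<\dots<s_J=T$, which include the $t_i$, and bounded states $\tu_0,\dots,\tu_J$. In case II we take these states to be continuous. The local errors are
$$
\tau_0=\|\tu_0-u_0\|_\infty,\qquad \tau_j=\|\tu_j-S_{s_j-s_{j-1}}\tu_{j-1}\|_\infty .
$$
They include the errors of the space and time discretizations, of nonlinear iterations and of rounding. Besides measurability in $\theta$, we assume only that
\begin{equation}\label{eq:eta}
\tau_0+\tau_1+\dots+\tau_J\le\eta\qquad\text{for all }\theta .
\end{equation}
The method may be adaptive and discontinuous in $\theta$, and it need not preserve order. We set $\tu(t)=S_{t-s_j}\tu_j$ for $s_j\le t<s_{j+1}$, $\tu(T)=\tu_J$, and $F^{\alpha,i}_\theta=\ell_i(\tu(t_i))$.

\subsection{Bayes Factors}\label{sec:BF}

Following \citet{Christen2016}, the expected absolute deviation of the BF is
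$$
\mathrm{EABF}=\int\frac12\left|1-\frac{P^\alpha_{\bY}(\by)}{P_{\bY}(\by)}\right|P_{\bY}(\by)\,d\by=\|P_{\bY}-P^\alpha_{\bY}\|_{TV}.
$$
It compares only the laws of the data. We therefore also bound the expected posterior error,
$$
\mathrm{EPE}=\int\|P_{\Phi|\bY}(\cdot|\by)-P^\alpha_{\Phi|\bY}(\cdot|\by)\|_{TV}\,P_{\bY}(\by)\,d\by .
$$

Let $d$ be the total variation distance between the two joint laws of $(\Phi,\bY)$. Marginalization gives $\mathrm{EABF}\le d$, and the triangle inequality gives $\mathrm{EPE}\le d+\mathrm{EABF}\le2d$. Two Gaussian laws with precision $\sigma^{-2}\bA$, whose means differ by $e$, are at distance at most $|\bA^{1/2}e|/(\sigma\sqrt{2\pi})$. Since $|\bA^{1/2}e|\le\sum_i\sqrt{A_{ii}}\,|e_i|$, integration over the prior yields
\begin{equation}\label{eq:TV}
\max\{\mathrm{EABF},\tfrac12\mathrm{EPE}\}\le\frac1{\sigma^*\sqrt{2\pi}}\sum_{i=1}^n\sqrt{A_{ii}}\;\E|F^{\alpha,i}_\theta-F^i_\theta| .
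\end{equation}

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
The following holds with
$$
B=10^6N^4(2+\Lambda T)^4\quad\text{in case I},
$$
and with a constant $B$ depending only on $f$ and $M$ in case II. Suppose that the solver satisfies (\ref{eq:eta}) and that $B\eta\le1$.
\begin{enumerate}
\item[(a)] For every initial state with $\|u_0\|_\infty\le1$ and every $t\le T$,
\begin{equation}\label{eq:bracket}
S_t(u_0-B\eta)-B\eta\ \le\ \tu(t)\ \le\ S_t(u_0+B\eta)+B\eta .
\end{equation}
\item[(b)] Under assumption (P), $\E|F^{\alpha,i}_\theta-F^i_\theta|\le20\rho B\eta$ for every $i$, and
\begin{equation}\label{eq:main}
\max\{\mathrm{EABF},\tfrac12\mathrm{EPE}\}\le\frac{8\rho B\eta}{\sigma^*}\sum_{i=1}^n\sqrt{A_{ii}} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: (a) implies (b).}
Put $\delta=B\eta$, fix $\omega$ and $i$, and write $F(a)=F^i_{(a,\omega)}$. This function is nondecreasing on $I_\omega$ and its oscillation is at most 4. Let $I'$ be the set of $a$ with $a\pm\delta\in I_\omega$. For $a\in I'$, assumption (P) and (\ref{eq:bracket}) give
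$$
|F^{\alpha,i}_\theta-F^i_\theta|\le F(a+\delta)-F(a-\delta)+\delta .
$$
By monotonicity,
$$
\int_{I'}\{F(a+\delta)-F(a-\delta)\}\,da\le2\delta\cdot4 .
$$
The set $I_\omega\setminus I'$ has length at most $2\delta$. On it the error is at most 5, because $|u|\le2$ and $|\tu|\le3$. The conditional mean error is thus at most $\delta+18\rho(\omega)\delta\le20\rho(\omega)\delta$. Now average over $\omega$ and use (\ref{eq:TV}), noting that $20/\sqrt{2\pi}<8$.

\medskip
It remains to prove (a). We rescale time so that $\Lambda=1$. The substitution $u\mapsto-u$ preserves the assumptions, so it suffices to prove the upper bound. For an initial state with $\|u_0\|_\infty\le2$ define the \emph{sensitivity}
$$
v(t)=\frac{\partial}{\partial c}S_t(u_0+c)\Big|_{c=0}\ \ge0 .
$$
It solves the equation linearized about $u(t)=S_tu_0$, with $v(0)=1$.

\medskip\noindent\textbf{Step 2: a spectral inequality in case I.}
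We use some standard facts \citep{Davies1989}. For a bounded potential $V$, the propagator of $w'=(\cL+V(t))w$ preserves positivity and, on nonnegative functions, increases with $V$. Also $Q_1$ is compact. Hence a bounded potential added to $\cL$ gives an operator whose spectrum has a largest eigenvalue $\lambda_{\max}$, with a nonnegative eigenfunction.

Let $T_*$ be the rescaled horizon plus 2, and put
$$
V(t)=f_u(\cdot,u(t)),\qquad \bar v=\min(v,1),\qquad b=104N,\qquad K=2e^3Nb^{3/2}T_*^3 .
$$
We claim that for every $\|u_0\|_\infty\le2$ and every $s\in[0,T_*]$,
\begin{equation}\label{eq:spectral}
\lambda_{\max}\big(\cL+V(s)-Kv(s)\big)\le0 .
\end{equation}
In words, the equation can be unstable only where it still responds to a shift of the initial state.

Since $V\ge-1$ and $Q_t1=1$, we have $v(t)\ge e^{-t}$. This proves the claim for $s\le2$. For later times we use that the equation is autonomous, so that $\partial_tu$ solves the same linear equation as $v$. A comparison of the two, carried out in Appendix~\ref{app:A}, gives
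\begin{equation}\label{eq:speed}
|\partial_tu(t)|\le b\,\bar v(t),\qquad t\ge2 .
\end{equation}
Fix $s\in(2,T_*]$. For $2\le t\le s$ define
$$
H_t=\cL+V(s)-Kv(s)-b\int_t^s\bar v(r)\,dr,\qquad\lambda(t)=\lambda_{\max}(H_t).
$$
The function $\lambda$ is nondecreasing and Lipschitz. By (\ref{eq:speed}) and $|f_{uu}|\le1$, the potential in $H_t$ is at most $V(r)$ for every $r\in[t,s]$. Therefore
\begin{equation}\label{eq:frozen}
e^{(s-t)H_t}v(t)\le v(s).
\end{equation}

Take any $t\in[2,s]$ with $\lambda(t)\ge-1/T_*$. Let $\varphi\ge0$ be a corresponding eigenfunction with $\|\varphi\|_2=1$, and set
$$
X(t)=\int\bar v(t)\varphi^2\,d\mu .
$$
The potential in $H_t$ is at most 1, so $\varphi\le e^{1-\lambda(t)}Q_1\varphi$. Moreover $\lambda(t)=\langle H_t\varphi,\varphi\rangle\le1-K\int v(s)\varphi^2d\mu$. Thus
\begin{equation}\label{eq:phi}
\|\varphi\|_\infty\le e^2N,\qquad\int v(s)\varphi^2\,d\mu\le\frac2K .
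\end{equation}
Consider the function
$$
z=e^{(s-t)(H_t-\lambda(t))}\big(\bar v(t)\varphi\big).
$$
It satisfies
$$
\int z\varphi\,d\mu=X(t),\qquad 0\le z\le\varphi,\qquad z\le e^3Nv(s).
$$
The first property follows from self-adjointness and the second from $0\le\bar v\le1$. The third follows from $\bar v(t)\varphi\le e^2Nv(t)$, inequality (\ref{eq:frozen}) and $-(s-t)\lambda(t)\le1$. By Jensen's inequality and (\ref{eq:phi}),
$$
X(t)^{3/2}\le\int(z\varphi)^{3/2}d\mu\le\int z\varphi^2\,d\mu\le\frac{2e^3N}K .
$$
With our choice of $K$ this reads
\begin{equation}\label{eq:X}
X(t)\le\frac1{bT_*^2}\qquad\text{whenever }\lambda(t)\ge-1/T_* .
\end{equation}

Using $\varphi$ as a test function for $H_{t'}$, with $t'<t$, we get
$$
\lambda(t')\ge\lambda(t)-b\int_{t'}^t\!\int\bar v(r)\varphi^2\,d\mu\,dr .
$$
Hence $\lambda'(t)\le bX(t)\le T_*^{-2}$ at almost every $t$ for which $\lambda(t)\ge-1/T_*$.

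Suppose now that (\ref{eq:spectral}) fails, that is, $\lambda(s)>0$. Let $t^-$ be the smallest $t\in[2,s]$ with $\lambda(t)\ge-1/T_*$. Then
$$
\lambda(t^-)\ge\lambda(s)-(s-t^-)T_*^{-2}>-1/T_* ,
$$
and continuity forces $t^-=2$. So (\ref{eq:X}) applies at $t=2$. But $X(2)\ge e^{-2}>1/(bT_*^2)$, because $\bar v(2)\ge e^{-2}$. This contradiction proves (\ref{eq:spectral}).

\medskip\noindent\textbf{Step 3: proof of (a) in case I.}
Let $\|u_0\|_\infty\le1$, and put $\bar p=e^3N\eta$ and $c(t)=K\bar p\,t$. We have
$$
\bar p\,T_*\le K\bar p\,T_*=2e^6\,104^{3/2}N^{7/2}T_*^4\,\eta\le B\eta\le1 .
$$
Let $U(t)=S_t(u_0+c(t))$. In this step $v(t)$ denotes the sensitivity at time $t$ for the initial state $u_0+c(t)$, and $V(t)=f_u(\cdot,U(t))$. By the chain rule,
$$
U'=\cL U+f(\cdot,U)+K\bar p\,v .
$$
Since $\|u_0+c(t)\|_\infty\le2$, inequality (\ref{eq:spectral}) holds for $V(t)$ and $v(t)$ at each $t$.

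Let $p\ge0$ start from the constant $\tau_0$, jump by the constant $\tau_j$ at $s_j$, and solve
$$
p'=(\cL+V-Kv+\bar p)\,p
$$
between jumps. Let $E(t,s)$ be the propagator of this equation. By (\ref{eq:spectral}) and the energy estimate, its norm on $L^2$ is at most $e^{\bar p(t-s)}\le e$. Its potential is at most 2. Thus $\|E(t,s)1\|_\infty\le e^2$ if $t-s\le1$, and otherwise
$$
\|E(t,s)1\|_\infty\le e^2N\,\|E(t-1,s)1\|_2\le e^3N .
$$
Adding the contributions of the jumps gives $0\le p\le\bar p$.

Between jumps,
\begin{multline*}
(U+p)'-\cL(U+p)-f(\cdot,U+p)\\
=Kv\,(\bar p-p)+\bar p\,p-\{f(\cdot,U+p)-f(\cdot,U)-Vp\}\ge0,
\end{multline*}
because the term in braces is at most $p^2/2$. So $U+p$ is a supersolution. It starts above $\tu(0)$, and at each $s_j$ it jumps up by at least as much as $\tu$ does. By comparison,
$$
\tu(t)\le U(t)+p(t)\le S_t(u_0+B\eta)+B\eta .
$$

\medskip\noindent\textbf{Step 4: a lower bound on the sensitivity in case II.}
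Call a zero of $f$ in $[-2,2]$ stable if $f'<0$ there. Choose $r\in(0,1)$ and $\lambda_0>0$ such that all points within $2r$ of a stable zero lie in $(-2,2)$ and satisfy $f'\le-\lambda_0$. Let $\mathcal K$ be the set of points of $[-2,2]$ at distance at least $r$ from every stable zero. We claim that there is $\gamma_0>0$, depending only on $f$ and $M$, such that for all $x$ and $t$
\begin{equation}\label{eq:lower}
|\nabla u|\le Gv,\qquad\text{and}\qquad v\ge\gamma_0\ \text{ wherever }u\in\mathcal K .
\end{equation}
Here $u_0$ is any $C^1$ state with $\|u_0\|_\infty\le2$ and $|\nabla u_0|\le G$.

Translation invariance and comparison give $S_tu_0(x+y)\le S_t(u_0+G|y|)(x)$. Letting $y\to0$ proves the first inequality.

For the second we need an auxiliary function. Stable and unstable zeros alternate, and the two outer ones are stable. So each component of $[-2,2]\setminus\{f=0\}$ has exactly one stable endpoint. On each component choose a smooth function $R$, with $R'<0$, that equals $1/(u-z)$ near each zero $z$ of $f$ and vanishes at a point less than $r$ away from the stable endpoint. Then $g=fR$ is smooth on $[-2,2]$, with $g(z)=f'(z)$ at the zeros of $f$. It is negative at the stable zeros and changes sign once in each component, so $g>0$ on $\mathcal K$. Furthermore
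$$
f'g-fg'=-f^2R'\ge c_0>0\qquad\text{on }[-2,2],
$$
since the left side is continuous and equals $f'(z)^2$ at each zero $z$.

The linearized operator is
$$
\mathcal Pw=\partial_tw+\beta'(u)\cdot\nabla w+(\beta''(u)\cdot\nabla u)\,w-\nu\Delta w-f'(u)w .
$$
We have $\mathcal Pv=0$, and direct calculation gives
$$
\mathcal P\,g(u)=fg'-f'g-\nu g''|\nabla u|^2+(\beta''\cdot\nabla u)\,g .
$$
Choose $\gamma>0$ such that
$$
\gamma\|g\|_\infty<1,\qquad M\gamma^2\|g''\|_\infty\|g\|_\infty^2+M\gamma\|g\|_\infty^2<c_0 .
$$
The function $w=v-\gamma g(u)$ is positive at $t=0$. Suppose that it first vanishes at some point $(x,t)$. There $\partial_tw\le0$, $\nabla w=0$ and $\Delta w\ge0$, so $\mathcal Pw\le0$. At the same point $|\nabla u|\le Gv\le G\gamma\|g\|_\infty$. By (\ref{eq:M}) and the choice of $\gamma$ this gives $\mathcal Pg(u)<0$, that is, $\mathcal Pw>0$. Hence $w$ stays positive, and (\ref{eq:lower}) holds with $\gamma_0=\gamma\min_{\mathcal K}g$.

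\medskip\noindent\textbf{Step 5: proof of (a) in case II.}
Now put
$$
K=M+\frac{\lambda_0+\max_{[-3,3]}|f'|}{\gamma_0},\qquad B=\max\{K/\lambda_0,\,1/r\},
$$
and define
$$
p(t)=\sum_{s_j\le t}\tau_je^{-\lambda_0(t-s_j)},\qquad c(t)=K\int_0^tp(s)\,ds .
$$
Then $p\le\eta\le r$ and $c\le B\eta\le1$. Define $U$ and $v$ from $c$ as in Step 3. Between the times $s_j$,
\begin{align*}
\partial_t(U+p)&+\operatorname{div}\beta(U+p)-\nu\Delta(U+p)-f(U+p)\\
&=Kpv-\lambda_0p+\{\beta'(U+p)-\beta'(U)\}\cdot\nabla U-\{f(U+p)-f(U)\}\\
&\ge(K-M)\,pv-\lambda_0p-\{f(U+p)-f(U)\},
\end{align*}
where we used $|\nabla U|\le Gv$ and (\ref{eq:M}). If $U\notin\mathcal K$, then $f(U+p)-f(U)\le-\lambda_0p$, and the last line is nonnegative. If $U\in\mathcal K$, it is nonnegative by $v\ge\gamma_0$ and the choice of $K$. So $U+p$ is a supersolution, and we conclude as in Step 3.
\end{proof}

In case I the theorem also controls the largest global error over space and time.

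\begin{corollary}\label{cor:max}
In case I, under assumption (P) and the hypotheses of Theorem~\ref{thm:main},
$$
\E\sup_{t\le T}\|\tu(t)-u(t)\|_\infty\le C\rho\,N^6(2+\Lambda T)^5\,\eta ,
$$
where $C$ is an absolute constant.
\end{corollary}

\begin{proof}
Rescale so that $\Lambda=1$. Let $\delta=B\eta$ and $w(t)=S_t(u_0+\delta)-S_t(u_0-\delta)$. By (\ref{eq:bracket}), $|\tu-u|\le w+\delta$. The function $w\ge0$ solves a linear equation with potential at most 1, and $\|Q_2\|_{L^1\to L^\infty}\le N^2$ by duality. Therefore $\|w(t)\|_\infty\le2e^3\delta$ for $t\le3$, and
$$
\|w(t)\|_\infty\le e^3N^2\|w(j)\|_1\qquad\text{for }t\in[j+2,j+3].
$$
The argument of Step 1, applied to the functional $\int\cdot\,d\mu$, gives $\E\|w(j)\|_1\le16\rho\delta$. Now sum over the integers $0\le j\le T$.
\end{proof}

\subsection{Remarks on Theorem~\ref{thm:main}}

\begin{itemize}
\item For uncorrelated data, $\bA=\mathbf I$, we obtain $\mathrm{EABF}\le1/20$ and $\mathrm{EPE}\le1/10$ as soon as
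\begin{equation}\label{eq:rule}
\sum_j\tau_j\le\frac1B\min\Big\{1,\ \frac{\sigma^*}{160\,\rho\,n}\Big\}.
\end{equation}
This has the form of the rule of \citet{Christen2016}, with the sum of the local errors in place of the global error. It needs no adjoint problem and no eigenvalue computation.

\item In case II the mean global error is at most a constant times the sum of the absolute local errors, uniformly in the stiffness and the horizon. In this sense adding local errors is justified on average, although the sum may be exponentially too small for particular initial states. The $\tau_j$ are the true local errors. Whether a given embedded method estimates them reliably is a separate question.

\item The bound is linear in $\rho$. A prior that fixes the initial baseline to within a small width therefore costs only the inverse of that width in the tolerance.

\item In case II the reaction may also be unknown. Steps 4 and 5 use $f$ only through inequalities that persist, with slightly worse constants and the same $g$ and $\mathcal K$, under small $C^1$ perturbations. One constant $B$ therefore serves any family of admissible reactions that is compact in $C^1([-3,3])$.
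\end{itemize}

\section{Example using an ODE: Growth on a network}\label{sec:ode}

Consider $q$ populations linked by migration,
\begin{equation}\label{eq:network}
\frac{du_i}{dt}=\sum_{j=1}^qc_{ij}(u_j-u_i)+\Lambda f_i(u_i),\qquad c_{ij}=c_{ji}\ge0 .
\end{equation}
Each site has its own growth law $f_i$, normalized as in case I. It may be logistic on the relevant range, or have an Allee threshold, or be at a bifurcation. The rates $c_{ij}$ and the laws $f_i$ may be unknown. Since $N=\sqrt q$, under assumption (P) the rule (\ref{eq:rule}) applies with
$$
B=10^6q^2(2+\Lambda T)^4,
$$
whatever the graph and however large or small the migration rates.

The next result shows the role of the hypotheses. In each part $\Lambda$ is bounded by an absolute constant. We say that a tolerance $\eta$ \emph{fails} if some solver satisfying (\ref{eq:eta}) makes an error of at least $1/20$ in a fixed coordinate at time $T$, for every initial state in the support of the prior.

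\begin{proposition}\label{prop:necessary}
There is $c>0$ such that, for arbitrarily large $T$, a tolerance $e^{-cT}$ can fail in each of the following situations, all other assumptions of case I and (P) being kept.
\begin{enumerate}
\item[(i)] The initial state is known, and $q=1$.
\item[(ii)] The reaction depends on time, $q=1$ and $\rho=1$.
\item[(iii)] The rates $c_{ij}\ge0$ are not symmetric, $q=T/4$ and $\rho=1$.
\end{enumerate}
When all the assumptions hold, with $q=1$ and $\rho=6$, a tolerance of order $T^{-2}$ can fail. Hence the power of $\Lambda T$ in $B$ cannot be lowered below 2.
\end{proposition}

\begin{proof}
We specify the reactions on $[-1,1]$ only. The flow of $u'=u-u^3$ is
\begin{equation}\label{eq:flow}
z\mapsto e^tz\,\{1+(e^{2t}-1)z^2\}^{-1/2}.
\end{equation}

(i) Take this equation with $u_0=0$ and $\tu_0=e^{-T}$, and make no further error. Then $u(T)=0$ and $\tu(T)\ge1/\sqrt2$.

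(ii) Take $u'=-(u-u^3)$ up to time $T/2$ and $u'=u-u^3$ afterwards, with $u_0$ uniform on $[-1/2,1/2]$. Then $u(T)=u_0$ and $|u(T/2)|\le e^{-3T/8}/2$. After a single error $e^{-T/4}$ at time $T/2$, formula (\ref{eq:flow}) gives $\tu(T)\to1$ as $T\to\infty$, uniformly in $u_0$.

(iii) Take
$$
u_1'=-u_1,\qquad u_i'=2(u_{i-1}-u_i)+u_i-u_i^3\quad(2\le i\le q),
$$
with a constant initial state that is uniform on $[-1/2,1/2]$. Let the solver return, at integer times, the solution of this system with $\gamma=1.6^{-q}$ added to the first equation. Its local errors add up to at most $2\gamma T$.

For either system the difference $z$ of two solutions satisfies $|z_i|'\le-|z_i|+2|z_{i-1}|$, with $z_0=0$. So $\max_i4^{-i}|z_i|$ decays at rate $1/2$, and at $T=4q$ each solution is within $2\cdot4^qe^{-2q}=o(1)$ of the equilibrium of its system. The exact equilibrium is 0. The perturbed one satisfies $e_1=\gamma$ and $e_i+e_i^3=2e_{i-1}$. Thus $\min(1/2,\,1.6\,e_{i-1})\le e_i\le1$, which gives $e_q\ge1/2$.

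For the last statement take $u'=\gamma+u^2$, with $u_0$ uniform on $[-1/2,-1/3]$ and $T=\pi/\sqrt\gamma-6$, and let $\gamma\to0$. The travel time between 0 and a fixed $z\ne0$ is $\pi/(2\sqrt\gamma)-1/|z|+o(1)$. Hence $1/u(T)\to6-1/|u_0|$. A single error of size $\gamma$, made when $u=0$, advances the solution by a time $1+o(1)$. Then $1/\tu(T)\to5-1/|u_0|$, so the error is at least $1/12-o(1)$, while $\gamma\sim\pi^2T^{-2}$.
\end{proof}

\section{Example using a PDE: The Allen--Cahn equation}\label{sec:pde}

On the unit torus of dimension $m$ consider
\begin{equation}\label{eq:AC}
\partial_tu=\Delta u+\epsilon^{-2}(u-u^3).
\end{equation}
This is case II with $\Lambda=\epsilon^{-2}$, $\nu=1$ and $\beta=0$. Let $\Delta_h$ be the usual $(2m+1)$-point Laplacian on a uniform grid of size $h\le\epsilon$. We use the explicit scheme
\begin{equation}\label{eq:scheme}
U^{j+1}=U^j+\Delta t\,\{\Delta_hU^j+\epsilon^{-2}(U^j-(U^j)^3)\},\qquad\Delta t=\frac{h^2}{4m},
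\end{equation}
started from the grid values of $u_0$.

\begin{corollary}\label{cor:AC}
Suppose that (P) holds and that every initial state is $C^4$, with $\|D^ku_0\|_\infty\le M_0\epsilon^{-k}$ for $1\le k\le4$. Then at every node $x$ and every time $t=j\Delta t$,
$$
\E|U^j(x)-u(x,t)|\le C\rho\,\frac{h^2}{\epsilon^2}\Big(1+\frac t{\epsilon^2}\Big),
$$
where $C$ depends only on $m$ and $M_0$. For $n$ uncorrelated observations at nodes and time levels up to $T$, both EABF and EPE are at most $C\rho\,(n/\sigma^*)\,h^2\epsilon^{-2}(1+T\epsilon^{-2})$.
\end{corollary}

\begin{proof}
Appendix~\ref{app:B} shows that $|U^j|\le1$. It also constructs continuous states that differ from $U^j$ by $O(h^2/\epsilon^2)$ at the nodes, and whose local errors up to time $t$ add up to at most $\eta=Ch^2\epsilon^{-2}(1+t\epsilon^{-2})$. If $B\eta\le1$, apply Theorem~\ref{thm:main}(b). Otherwise the first bound is trivial, since the error is at most 2 and $\rho\ge1/2$. The second bound follows from (\ref{eq:TV}).
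\end{proof}

The initial state need not have the profile of an interface. The estimate covers the formation of the phases, any number of topological changes, and the later coarsening. For fixed $T$, $n$, $\sigma^*$ and $\rho$, a mesh with $h=o(\epsilon^2)$ makes the expected posterior error tend to zero.

We finally consider the factor $n$. If the global error is bounded uniformly in $\theta$, the Gaussian bound of section~\ref{sec:BF} gives a factor $\sqrt n$ for uncorrelated data. Under local error control the factor $n$ cannot be improved.

\begin{proposition}\label{prop:sharp}
There is an absolute constant $c>0$ with the following property. Let $n\ge4$ be even, let $\sigma\le1$ be known, and let $0<\eta\le\sigma/n$. There are a problem in case II, with $f(u)=u-u^3$, $M=1$, $\rho=2$ and $\bA=\mathbf I$, and a solver satisfying (\ref{eq:eta}), for which $\mathrm{EABF}\ge c\,n\eta/\sigma$.
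\end{proposition}

\begin{proof}
Put $k=n/2$, $\Lambda=1$ and $\beta=0$. On the circle choose a smooth function $w$, with values in $[0,1/2]$, and distinct points $x_i,x_i'$ with $w(x_i)=w(x_i')=i/(2k)$ for $1\le i\le k$. Let $u_0=a-w$, with $a$ uniform on $[0,1/2]$. Let $y_i,y_i'$ be the observations at these points at time $\log k$. The solver starts from $u_0+\eta\chi$ and makes no further error. Here $0\le\chi\le1$ is continuous, $\chi(x_i)=1$ and $\chi(x_i')=0$.

As $\nu\to0$ both FMs converge uniformly to those for $\nu=0$, and (\ref{eq:M}) holds for small $\nu$. It is therefore enough to prove the bound for $\nu=0$. Each point then evolves by (\ref{eq:flow}), that is, by
$$
\psi(z)=kz\{1+(k^2-1)z^2\}^{-1/2}.
$$

Let $\hat\imath$ maximize the partial sums $\sum_{j\le i}(y_j+y_j')$, and consider the event $\{y_{\hat\imath}>y_{\hat\imath}'\}$. Given $a$, the differences $y_i-y_i'$ are independent of the sums, and hence of $\hat\imath$. In the exact model they are centered, so the event has probability $1/2$.

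In the numerical model let $i_0$ be the index nearest to $2ka$. The mean of $y_i+y_i'$ lies in $[-2,2]$. It is at least 1 for $i\le i_0-5$, and at most $-1$ for $i\ge i_0+5$. Since $\sigma\le1$, a Gaussian tail bound for the partial sums gives $P(\hat\imath=i\mid a)\le Ce^{-c|i-i_0|}$. So for an absolute constant $R_0$ we have $|\hat\imath-i_0|\le R_0$ with probability at least $1/2$.

For such indices the mean of $y_i-y_i'$ is at least $ck\eta$, because $\psi'\ge ck$ on $|z|\le(R_0+2)/k$. For all other indices it is nonnegative. As $k\eta/\sigma\le1$, the event has probability at least $1/2+ck\eta/\sigma$, with a smaller $c$.
\end{proof}

\section{Discussion}\label{sec:discussion}

A Bayesian analysis needs the solver to be accurate for most parameter values under the prior. For the equations treated here this requirement is exponentially weaker than accuracy for every value. An unstable reaction can amplify a local error enormously, but only for a correspondingly small set of initial baselines. For homogeneous equations with simple zeros the two effects balance up to a constant, and $\sigma/n$ is the right order for the sum of the local errors.

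The constants are conservative, and we have made no numerical study of them. In case I the best power of $\Lambda T$ lies between 2 and 4, and we do not know its value. Dirichlet conditions are not covered, because Step 2 and Appendix~\ref{app:A} use $Q_t1=1$.

The proof depends on the comparison principle. Cooperative systems with a fixed number of species are a natural next case, although Proposition~\ref{prop:necessary}(iii) shows that preservation of order alone does not give bounds polynomial in both dimension and time. Equations without a comparison principle, such as the Cahn--Hilliard equation, would need a different argument.

\appendix

\section{The time derivative of the exact solution}\label{app:A}

We prove (\ref{eq:speed}). Recall that $\Lambda=1$ and $|u|\le2$. The reaction is Lipschitz on $L^2(\mu)$ and $Q_t$ is analytic there. Hence for $t>0$ the solution is continuously differentiable in $L^2$ and lies in the domain of $\cL$ \citep[chapter 3]{Henry1981}.

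Write $u(t)=Q_tu_0+z(t)$, so that $z'=\cL z+f(\cdot,u)$ and $z(0)=0$. The spectral theorem gives $\|\cL Q_tu_0\|_2\le2/(et)$. The energy estimate obtained by testing with $z'$ gives
$$
\int_0^1\|z'\|_2^2\,dt\le\int_0^1\|f(\cdot,u)\|_2^2\,dt\le1 .
$$
So there is $t_0\in[1/2,1]$ with $\|u'(t_0)\|_2\le4/e+\sqrt2<3$.

The difference quotients of $u$ in time solve linear equations whose potentials are bounded by 1 and converge in $L^2$ to $V(t)$. Passing to the limit, $u'$ is a mild solution of $w'=(\cL+V)w$ for $t\ge t_0$. Since $1\le2-t_0\le3/2$,
$$
|u'(2)|\le e^{3/2}Q_{2-t_0}|u'(t_0)|\le3e^{3/2}N\le14N .
$$
The same argument applies to the initial state $u(t-2)$. Thus $|u'(t)|\le14N$ for all $t\ge2$.

Finally, $v(2)\ge e^{-2}$ gives $|u'(2)|\le104N\,v(2)$. Both $u'$ and $v$ solve the linearized equation, whose propagator preserves positivity. Hence $|u'(t)|\le104N\,v(t)$ for all $t\ge2$. The two bounds together give (\ref{eq:speed}).

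\section{Local error estimation in the Allen--Cahn solver}\label{app:B}

Rescale space by $\epsilon$ and time by $\epsilon^2$. Equation (\ref{eq:AC}) becomes $\partial_tu=\Delta u+f(u)$, with $f(u)=u-u^3$. The mesh size is $k=h/\epsilon\le1$ and the time step is $\zeta=k^2/(4m)$. All constants below depend only on $m$ and $M_0$. The scheme is
$$
U^{j+1}=WU^j+\zeta f(U^j),\qquad W=I+\zeta\Delta_k .
$$
Here $W$ is the transition operator of the simple random walk that stays put with probability $1/2$. Since $1/2+\zeta f'\ge0$ on $[-1,1]$, the scheme is monotone there. It fixes the constants $\pm1$, so $|U^j|\le1$.

\emph{Regularity.} Let $\partial$ be a forward difference quotient in one coordinate. The laws of two such walks, started at neighbouring sites, are at total variation distance $O((j+1)^{-1/2})$ after $j$ steps \citep[section 2.4]{Lawler2010}. That is,
\begin{equation}\label{eq:walk}
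\|\partial W^j\|_{\infty\to\infty}\le C\{(j+1)\zeta\}^{-1/2}.
\end{equation}
Suppose that the difference quotients of $U^j$ of order at most $r\le3$ are bounded uniformly in $j$. By the discrete product rule, so are those of $f(U^j)$. With $i=\max(0,j-\lceil1/\zeta\rceil)$, write
$$
U^j=W^{j-i}U^i+\zeta\sum_{l=i}^{j-1}W^{j-1-l}f(U^l).
$$
Take $r+1$ differences and put one of them on the power of $W$. The sum is bounded by (\ref{eq:walk}). The first term is bounded by (\ref{eq:walk}) if $i>0$, and by the assumption on $u_0$ if $i=0$. By induction, all difference quotients of order at most 4 are bounded uniformly in $j$.

\emph{Reconstruction.} Let $\xi$ be the tensor product of centered B-splines of degree five. Put
$$
\cI U(x)=\sum_{z\in\mathbb Z^m}U(kz)\,\xi(x/k-z),\qquad\tu_j=\cI U^j .
$$
The weights are nonnegative, add up to 1, and involve only nodes within $O(k)$ of $x$. Derivatives of $\cI U$ of order at most 4 are convex combinations of the corresponding difference quotients of $U$. So the $\tu_j$ are bounded in $C^4$.

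The operator $\cI$ reproduces affine functions. Hence $\tau_0=O(k^2)$, and $\tu_j-U^j=O(k^2)$ at the nodes. Taylor expansion of $f$ about $\tu_j(x)$ gives $\cI f(U^j)=f(\tu_j)+O(k^2)$, because the linear term cancels. Also $\cI\Delta_kU^j=\Delta_k\tu_j=\Delta\tu_j+O(k^2)$. Therefore
$$
\tu_{j+1}=\tu_j+\zeta\{\Delta\tu_j+f(\tu_j)\}+O(\zeta k^2).
$$
Since $\tu_j$ is bounded in $C^4$, the exact flow satisfies
$$
S_\zeta\tu_j=\tu_j+\zeta\{\Delta\tu_j+f(\tu_j)\}+O(\zeta^2).
$$
Thus $\tau_{j+1}=O(\zeta k^2)$. Up to the original time $t$ there are $t/(\epsilon^2\zeta)$ steps, so the local errors add up to at most $Ck^2(1+t/\epsilon^2)$.

\end{document}
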